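# A Short Convergence Proof for Momentum and Variance-Reduced Bilevel Optimization over a Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Gu and Thai proved convergence rates for two decentralized stochastic bilevel algorithms, MDBO and VRDBO. We give one short, self-contained proof for both. It uses no potential function and controls the whole network through a single quantity, the mean-square increment of the gradient estimators. The resulting bound holds throughout the original ranges of step sizes, with the same or smaller coefficients. It also gives linear speedup for MDBO without bounded gradients.

## 1 Introduction

Hyperparameter tuning and meta-learning both minimize an objective that depends on the solution of a second problem. When the data are spread over $K$ participants who communicate only with their neighbors, the task is

$$
\min_x\ F(x)=\frac1K\sum_{k=1}^K f^{(k)}(x,y^*(x)),\qquad y^*(x)=\arg\min_y\frac1K\sum_{k=1}^K g^{(k)}(x,y). \tag{1}
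$$

Gao, Gu and Thai (2023), cited below as GGT, studied (1) for nonconvex $F$ and a strongly convex lower level. They combined gradient tracking with momentum (MDBO) and with variance reduction (VRDBO). Their main results, Theorems 1 and 3, give the iteration complexities $O(\epsilon^{-2}(1-\lambda)^{-2})$ and $O(K^{-1}\epsilon^{-3/2}(1-\lambda)^{-2})$, where $1-\lambda$ is the spectral gap.

The difficulty is that the estimation, tracking, consensus and lower-level errors feed into one another. GGT handle this with 34 lemmas and three potential functions of up to ten terms. Most of the coupling disappears if one takes norms of whole trajectories and works with the increments of the estimators. Our contributions are as follows.

- We prove one bound for both algorithms. After standard preliminaries, the proof consists of one lemma on the estimators, one lemma on the network, and the sum of three inequalities.
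- We deduce Theorems 1 and 3 of GGT with their explicit step sizes and coefficients. Remark 1 records the corrections needed in the original definitions.
- We obtain linear speedup for MDBO without the bounded-gradient assumption of GGT's Theorem 2.

## 2 Related Works

The hypergradient estimator is due to Ghadimi and Wang (2018), and Khanduri et al. (2021) bounded its mean-square Lipschitz constant. Lemma 2 reproves the facts of this kind that we need. VRDBO uses the STORM estimator of Cutkosky and Orabona (2019). Splitting momentum into averaged gradients and averaged noise is a familiar device; see Cutkosky and Mehta (2020).

Bounding the norms of whole sequences by one another is the small-gain method. Arguments of this type were applied to gradient tracking by Xu et al. (2015) and Nedić et al. (2017), to actor-critic methods by Olshevsky and Gharesifard (2023), and to strongly convex bilevel problems by Li et al. (2024). The closest stochastic analysis is that of Xin et al. (2021), for single-level gradient tracking with STORM. Like them, we sum over time and absorb errors into the negative term of the descent inequality. They use coupled recursions for the local estimation error, the averaged estimation error, the tracking error and the consensus error. Our simplification is to close the network loop with one scalar inequality, valid for both levels and both estimators.

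Later work on decentralized bilevel optimization includes Qiu et al. (2022), Chen et al. (2023), Zhang et al. (2023), Zhu et al. (2024) and Ma et al. (2026). It treats other algorithms and more general data. In particular, Zhu et al. obtain linear speedup without bounded gradients for their own methods. We know of no earlier simplified proof of GGT's theorems.

## 3 Preliminaries

**Stochastic Hypergradient.** As in GGT, the participants have i.i.d. data. Thus $f^{(k)}=f=\mathbb E f(\cdot;\xi)$ and $g^{(k)}=g=\mathbb E g(\cdot;\zeta)$, and samples are independent across participants and iterations. We assume $F_*=\inf F>-\infty$. With $\theta=(x,y)$, the stochastic hypergradient is

$$
G_1(\theta)=\nabla_xf(\theta;\xi)-\nabla^2_{xy}g(\theta;\zeta_0)\,Q(\theta)\,\nabla_yf(\theta;\xi),\qquad
Q(\theta)=\frac{J}{L_{g_y}}\prod_{j=1}^{\tilde J}\Big(I-\frac{\nabla^2_{yy}g(\theta;\zeta_j)}{L_{g_y}}\Big).
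$$

Here $\tilde J$ is uniform on $\{0,\dots,J-1\}$, the variables $\tilde J,\xi,\zeta_0,\zeta_1,\dots$ are independent, and the problem constants are those of Assumptions 2 and 3 below.

**Notations.** We write $|\cdot|$ for the Euclidean or operator norm, and set

$$
\kappa=\frac{L_{g_y}}{\mu},\qquad q=1-\frac1\kappa,\qquad L_y=\frac{C_{g_{xy}}}{\mu},\qquad b=\frac{C_{g_{xy}}C_{f_y}}{\mu}\,q^J,\qquad S^2=\frac{J}{2\mu L_{g_y}-\mu^2},
$$

$$
C_1=L_{f_y}C_{g_{xy}},\quad C_2=C_{f_y}L_{g_{xy}},\quad C_3=\frac{C_{f_y}C_{g_{xy}}L_{g_{yy}}}{L_{g_y}},\quad L_F=L_{f_x}+\frac{C_1+C_2+\kappa C_3}{\mu}.
$$

The constants $L_y$ and $L_F$ agree with GGT's. To put the two levels on the same scale, let

$$
G_2(\theta)=\frac{L_F}{\mu}\nabla_yg(\theta;\zeta),\qquad h_i=\mathbb E G_i\quad(i=1,2).
$$

The matrix $\Theta_t$ has the local iterates $\theta_t^{(k)}$ as its $K$ columns, and their average is $\bar\theta_t=(\bar x_t,\bar y_t)$. Functions act on $\Theta_t$ column by column.

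**Assumption 1.** The mixing matrix $W$ is symmetric, $W\mathbf 1=\mathbf 1$, and its remaining eigenvalues have modulus at most $\lambda<1$.

## 4 Decentralized Stochastic Bilevel Optimization Algorithms

Both algorithms have positive parameters $\eta,\alpha_1,\alpha_2,\beta_1,\beta_2$. Put $\chi=0$ for MDBO and $\chi=1$ for VRDBO, and let

$$
a_i=\alpha_i\eta^{1+\chi},\qquad \gamma_1=\beta_1,\qquad \gamma_2=\frac{\mu\beta_2}{L_F},\qquad \Gamma=\operatorname{diag}(\gamma_1I,\gamma_2I).
$$

Every participant starts at $\theta_0=(x_0,y_0)$. Each column of the initial estimator $M_0^i$ averages $B$ independent copies of $G_i(\theta_0)$, with $B=1$ for MDBO. For $t\ge1$, writing $G_{i,t}$ for $G_i$ evaluated with the samples of iteration $t$,

$$
M_t^i=(1-a_i)M_{t-1}^i+a_iG_{i,t}(\Theta_t)+\chi(1-a_i)\big(G_{i,t}(\Theta_t)-G_{i,t}(\Theta_{t-1})\big). \tag{2}
$$

Stack $M_t^1$ above $M_t^2$ to form $M_t$. Starting from $Z_0=M_0$, the participants compute

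$$
Z_t=Z_{t-1}W+M_t-M_{t-1},\qquad \Theta_{t+1}=\Theta_t-\eta\,\Theta_t(I-W)-\eta\,\Gamma Z_t. \tag{3}
$$

These are GGT's Algorithms 1 and 2, with $M_t^1=U_t$ and $M_t^2=(L_F/\mu)V_t$. The rescaling leaves the iterates unchanged.

## 5 Convergence Analysis

**Assumption 2.** The function $g$ is twice continuously differentiable, and $\mu I\preceq\nabla^2_{yy}g(\theta;\zeta)\preceq L_{g_y}I$ with $\mu>0$. The sampled versions of $\nabla_xf,\nabla_yf,\nabla_yg,\nabla^2_{xy}g,\nabla^2_{yy}g$ are unbiased and have variance at most $\sigma^2$.

**Assumption 3.** These five derivatives of $f$ and $g$ are Lipschitz in $\theta$, with respective positive constants $L_{f_x},L_{f_y},L_{g_y},L_{g_{xy}},L_{g_{yy}}$. Also $|\nabla_yf|\le C_{f_y}$ and $|\nabla^2_{xy}g|\le C_{g_{xy}}$.

**Assumption 4 (VRDBO only).** The bounds of Assumption 3 hold in root mean square for the sampled derivatives.

Fix constants $L_i,\sigma_i$ such that $h_i$ is $L_i$-Lipschitz and

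$$
\mathbb E|G_i(\theta)-h_i(\theta)|^2\le\sigma_i^2,\qquad\text{and, for VRDBO,}\quad \mathbb E|G_i(\theta)-G_i(\theta')|^2\le L_i^2|\theta-\theta'|^2. \tag{4}
$$

We take $L_2=\kappa L_F$ and $\sigma_2=L_F\sigma/\mu$. Any valid $L_1$ and $\sigma_1$ may be used, and Lemma 2 gives explicit values. Let $\omega_i=1/\alpha_i$ for MDBO and $\omega_i=1/\sqrt{\alpha_iK}$ for VRDBO. Define

$$
L^2=L_1^2+L_2^2,\qquad \Omega^2=\omega_1^2L_1^2+\omega_2^2L_2^2,\qquad \nu_i^2=\sigma_i^2\Big(a_i^2+\frac1{BT}\Big),
$$

$$
A_x=\frac{2(F(x_0)-F_*)}{\eta\beta_1T},\qquad A_y=\frac{L_F^2|y_0-y^*(x_0)|^2}{\mu\eta\beta_2T}.
$$

The quantity to be bounded is

$$
\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\Big[|\nabla F(\bar x_t)|^2+L_F^2|\bar y_t-y^*(\bar x_t)|^2\Big].
$$

**Theorem 1.** Suppose Assumptions 1–3 hold, together with Assumption 4 in the case of VRDBO. Let $\eta,a_1,a_2\in(0,1]$ and

$$
15L_y\gamma_1\le\gamma_2, \tag{C1}
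$$
$$
3(L+2\Omega)\max\{\gamma_1,\kappa\gamma_2\}\le1, \tag{C2}
$$
$$
6(L+2\chi\Omega)\max\{\gamma_1,\gamma_2\}\le(1-\lambda)^2. \tag{C3}
$$

Then, for every $T\ge1$,

$$
\mathcal E_T\le A_x+5A_y+6b^2+\Big(\frac{6}{a_1K}+3\Big)\nu_1^2+\Big(\frac{36}{a_2K}+3\Big)\nu_2^2. \tag{5}
$$

The next two corollaries are GGT's theorems in our notation, with $\sigma_1$ standing for their $\sigma_{\tilde F}$. Their condition $\beta_1\le\beta_{1,a}$ is (C1). We omit their conditions $\beta_1\le\beta_{1,b}$, $\beta_2\le\beta_{2,c}$ and $\eta<1/(2\beta_1L_F^*)$, which we do not need.

### 5.1 Convergence Rate of MDBO

**Corollary 1 (GGT, Theorem 1).** Put $L_{\tilde F}^2=4L_{f_x}^2+(4C_1^2+C_2^2+4J^2C_3^2)/\mu^2$ and

$$
\begin{aligned}
\Lambda&=\kappa^2\big[(6+18\omega_1^2)L_{\tilde F}^2+(250+450\omega_2^2)L_F^2\big],\\
\Lambda'&=\kappa^2\big[(4+16\omega_1^2)L_{\tilde F}^2+(200+400\omega_2^2)L_F^2\big].
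\end{aligned}
$$

Suppose Assumptions 1–3 and (C1) hold, $\eta,a_1,a_2\le1$, and

$$
\gamma_1\le\frac{(1-\lambda)^2}{4\sqrt\Lambda},\qquad \gamma_2\le\frac{5(1-\lambda)^2}{\sqrt{8\Lambda}},\qquad \kappa\gamma_2\le\frac{9L_2}{2\Lambda'}.
$$

These are GGT's thresholds $\beta_{1,c}$, $\beta_{2,b}$ and $\beta_{2,a}$. Then MDBO satisfies

$$
\mathcal E_T\le A_x+12A_y+6b^2+\sigma_1^2\Big(9a_1+\frac{10}{a_1T}\Big)+\sigma_2^2\Big(250a_2+\frac{300}{a_2T}\Big).
$$

### 5.2 Convergence Rate of VRDBO

**Corollary 2 (GGT, Theorem 3).** Let $L_{\tilde F}$ be a mean-square Lipschitz constant of $G_1$, and put

$$
\begin{aligned}
\Lambda&=\kappa^2\big[(57+54\omega_1^2)L_{\tilde F}^2+(104+900\omega_2^2)L_F^2\big],\\
\Lambda'&=\kappa^2\big[(6+6\omega_1^2)L_{\tilde F}^2+(6+100\omega_2^2)L_F^2\big].
\end{aligned}
$$

Suppose Assumptions 1–4 and (C1) hold, $\eta,a_1,a_2\le1$, and

$$
\max\{\gamma_1,\gamma_2\}\le\frac{(1-\lambda)^2}{2\sqrt\Lambda},\qquad \kappa\gamma_2\le\frac{9L_2}{8\Lambda'}.
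$$

These are GGT's thresholds $\beta_{1,c}$, $\beta_{2,a}$ and $\beta_{2,b}$. Then VRDBO satisfies

$$
\begin{aligned}
\mathcal E_T\le{}&A_x+12A_y+6b^2+\frac{6\sigma_1^2}{K}\Big(2a_1+\frac1{a_1BT}\Big)+\frac{100\sigma_2^2}{K}\Big(2a_2+\frac1{a_2BT}\Big)\\
&+\sum_{i=1}^2\sigma_i^2\Big(\frac8{\eta BT}+8\alpha_i^2\eta^2+2\alpha_i^2\eta^3\Big).
\end{aligned}
$$

### 5.3 Complexities and Discussion

**Corollary 3.** Under the assumptions of Theorem 1 on the problem, let $0<\epsilon<1$ and take

$$
J=\lceil\kappa\log(1/\epsilon)\rceil,\qquad \gamma_2=\frac{(1-\lambda)^2}{18\kappa L},\qquad \gamma_1=\frac{\gamma_2}{1+15L_y}.
$$

Each row below, with $B$ and $T$ rounded up, gives $\mathcal E_T=O(\epsilon)$. As in GGT, the implied constant depends on $L_1$ and $\sigma_1$. These grow at most polynomially in $J$.

| Algorithm | $\alpha_i$ | $\eta$ | $B$ | $T$ | Restriction |
|---|---|---|---|---|---|
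| MDBO | $1$ | $\epsilon$ | $1$ | $\epsilon^{-2}(1-\lambda)^{-2}$ | none |
| MDBO | $(1-\lambda)^2$ | $K\epsilon(1-\lambda)^{-2}$ | $1$ | $K^{-1}\epsilon^{-2}$ | $\epsilon\le\min\{K^{-2},(1-\lambda)^2/K\}$ |
| VRDBO | $1/K$ | $K\epsilon^{1/2}$ | $\epsilon^{-1/2}$ | $K^{-1}\epsilon^{-3/2}(1-\lambda)^{-2}$ | $\epsilon\le K^{-2}$ |

**Discussion.** GGT derive the complexity in the second row from their Theorem 2, which assumes that $\nabla_yg$ is globally bounded. No strongly convex function has this property, as Chen et al. (2023) and Zhang et al. (2023, Remark 1) point out. That theorem is therefore vacuous as stated. Corollary 3 gives its intended complexity without the assumption.

**Remark 1 (corrections to the original definitions).**

1. GGT's text draws $\tilde J$ from $\{0,\dots,J\}$. We use $\{0,\dots,J-1\}$, which their Lemma 2 requires.
2. Their Assumptions 7 and 8 display first moments, but are named and used as mean-square bounds. Assumption 4 follows that use.
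3. The formula for $L_{\tilde F}$ in their Lemma 27 has $\ell_{g_y}$ in its last numerator, where the Hessian's Lipschitz constant $\ell_{g_{yy}}$ is needed. So corrected, it reads $L_{\tilde F}^2=2L_{f_x}^2+6S^2(C_1^2+C_2^2+J^2C_3^2/q^2)$. This value is admissible in Corollary 2, by Lemma 2 and Cauchy–Schwarz.
4. Their $\sigma_{\tilde F}^2$ denotes a variance bound for $G_1$, but the formulas in their Lemmas 4 and 26 do not depend on $J$. They are valid when $\mu^2S^2\le12$, that is, when $J\le24\kappa-12$. For larger $J$ it suffices to multiply their last term by $J/(24\kappa-12)$. Both claims follow from Lemma 2 and $(\sigma+z)^2\le4\sigma^2+\frac43z^2$.

The last correction cannot be avoided. Take $f=x^2/2+y$ and $g=y^2/2-xy$, with $\mu=1$, $L_{g_y}=2$ and $L_{g_{yy}}=1/J$. Then $G_1=x+J2^{-\tilde J-1}$ has variance at least $J/4-1$, and $\nabla F(x)=x+1$. For fixed step sizes, $\mathcal E_2\to\infty$ as $J\to\infty$, whereas the printed constants in GGT's Theorem 1 converge.

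## 6 Conclusions

The convergence of MDBO and VRDBO follows from one short argument. The increments of the estimators control the disagreement between participants, and the averaged iterates follow an inexact centralized method. The argument recovers the original guarantees and shows that MDBO has linear speedup under its basic assumptions.

# Supplementary Materials

## A Proof

For sequences of random vectors $v_t$ and of random matrices $X_t$ with $K$ columns, define

$$
\|v\|^2=\frac1T\sum_{t=0}^{T-1}\mathbb E|v_t|^2,\qquad \|X\|^2=\frac1{KT}\sum_{t=0}^{T-1}\sum_{k=1}^K\mathbb E|X_t^{(k)}|^2.
$$

Write $\bar X_t$ for the column average, $\hat X_t=X_t-\bar X_t\mathbf 1^\top$ for the centered matrix, and $DX_t=X_t-X_{t-1}$ for the increment. Averaging, centering, and delaying a sequence by one step (inserting a zero) do not increase its norm. All norms below are finite, by induction on $t$, because the $h_i$ are Lipschitz and the variances are bounded.

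We set $\Theta_{-1}=\Theta_0$, $M^i_{-1}=h_i(\Theta_0)$ and $Z_{-1}=M_{-1}$. Each of these matrices has equal columns, so the recursion for $Z_t$ in (3) also holds at $t=0$.

**Lemma 1.** Let $a\in(0,1]$ and $0\le z_t\le(1-a)z_{t-1}+w_t$ for $t\ge1$, with $z_0\ge0$. Then

$$
\|z\|^2\le\frac{\|w\|^2}{a^2}+\frac{\mathbb Ez_0^2}{aT}.
$$

If $z_0\le w_0$, the last term may be dropped.

*Proof.* Convexity gives $z_t^2\le(1-a)z_{t-1}^2+w_t^2/a$. Summing yields $a\sum_{t<T}z_t^2\le z_0^2+a^{-1}\sum_{1\le t<T}w_t^2$, which implies both claims. ∎

### A.1 Proof Sketch

Lemma 3 bounds the errors and increments of the estimators in terms of the iterates. Lemma 4 bounds the disagreement of the iterates by the increments of the estimators, and closes this loop. What remains is noise and a small multiple of the speed of the averaged iterate. The descent of $F$ and the contraction of the lower level absorb the latter.

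### A.2 Proof of Theorem 1

#### A.2.1 Characterization of the Hypergradient

**Lemma 2.** The map $y^*$ is $L_y$-Lipschitz, $\nabla F$ is $L_F(1+L_y)$-Lipschitz, and

$$
|h_1(x,y)-\nabla F(x)|\le b+L_F|y-y^*(x)|. \tag{6}
$$

The following constants are admissible:

$$
\begin{array}{lll}
\text{MDBO:}&L_1=L_{f_x}+(C_1+C_2+\min\{J,\kappa\}C_3)/\mu,&\sigma_1=\sigma+S\sqrt{(\sigma^2+C_{g_{xy}}^2)(\sigma^2+C_{f_y}^2)},\\[3pt]
\text{VRDBO:}&L_1=L_{f_x}+S(C_1+C_2+JC_3),&\sigma_1=\sigma+SC_{g_{xy}}C_{f_y}.
\end{array}
$$

*Proof.* Let $R=I-\nabla^2_{yy}g/L_{g_y}$, so that $|R|\le q$. By independence,

$$
h_1=\nabla_xf-\nabla^2_{xy}g\;Q_J\,\nabla_yf,\qquad Q_J=\frac1{L_{g_y}}\sum_{j<J}R^j.
$$

Let $\phi$ be the same expression with $Q_\infty=(\nabla^2_{yy}g)^{-1}$. The geometric series gives $|Q_J|\le1/\mu$ and $|h_1-\phi|\le b$. By telescoping, $R^j$ has Lipschitz constant $jq^{j-1}L_{g_{yy}}/L_{g_y}$. Since $\sum_{j<J}jq^{j-1}\le\kappa\min\{J,\kappa\}$, the product rule gives the first value of $L_1$. Taking $J=\infty$ shows that $\phi$ is $L_F$-Lipschitz.

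Implicit differentiation of $\nabla_yg(x,y^*(x))=0$ gives $|\nabla y^*|\le L_y$ and $\nabla F(x)=\phi(x,y^*(x))$. This proves (6) and the Lipschitz bounds on $y^*$ and $\nabla F$.

Next, $|Q|\le Jq^{\tilde J}/L_{g_y}$, so $\mathbb E|Q|^2\le J/(L_{g_y}^2(1-q^2))=S^2$. The three factors in the second term of $G_1$ are independent. Bounding the variance of that term by its second moment gives both values of $\sigma_1$.

Finally, suppose Assumption 4 holds. Given $\tilde J=j$, telescoping bounds the root mean square of $|Q(\theta)-Q(\theta')|$ by $Jjq^{j-1}L_{g_{yy}}|\theta-\theta'|/L_{g_y}^2$. Averaging the squares over $j<J$ shows that $Q$ has mean-square Lipschitz constant $JSL_{g_{yy}}/L_{g_y}$. The product rule and independence give the second value of $L_1$. ∎

#### A.2.2 Characterization of Gradient Estimators

Let $e_i=\|\bar M^i-h_i(\bar\theta)\|$ be the error of the averaged estimator. We bound it by a noise term $n_i$ and a term $p_i$ caused by the disagreement and motion of the iterates:

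$$
n_i=\frac{\nu_i}{\sqrt{a_iK}},\qquad
p_i=L_i\|\hat\Theta\|+\frac{\omega_iL_i}{\eta}\cdot\begin{cases}\|D\bar\theta\|&\text{for MDBO},\\ \|D\Theta\|&\text{for VRDBO}.\end{cases}
$$

**Lemma 3.** For $i=1,2$,

$$
\|DM^i\|\le\sqrt2\,\big(\nu_i+L_i\|D\Theta\|\big),\qquad e_i\le n_i+p_i.
$$

*Proof.* Fix $i$, write $a=a_i$ and $h=h_i$, and let $\varepsilon_t=G_{i,t}-h$. Split $M^i=H+N$, where $H_{-1}=h(\Theta_0)$ and

$$
H_t=\begin{cases}(1-a)H_{t-1}+a\,h(\Theta_t)&\text{for MDBO},\\ h(\Theta_t)&\text{for VRDBO}.\end{cases}
$$

By (2), $N_t=(1-a)N_{t-1}+w_t$ with $N_{-1}=0$. Here $w_0=M_0^i-h(\Theta_0)$ and, for $t\ge1$,

$$
w_t=a\,\varepsilon_t(\Theta_t)+(1-a)\rho_t,\qquad \rho_t=\chi\big(\varepsilon_t(\Theta_t)-\varepsilon_t(\Theta_{t-1})\big).
$$

With $\rho_0=0$, we have

$$
\|w\|\le\nu_i+(1-a)\|\rho\|,\qquad \|DH\|^2+\|\rho\|^2\le L_i^2\|D\Theta\|^2. \tag{7}
$$

The first inequality follows from the variance bound in (4). For VRDBO, the second is the mean-square Lipschitz bound in (4), split into squared mean and variance. For MDBO, $\rho=0$, and the second follows from Lemma 1 applied to $DH_t=(1-a)DH_{t-1}+a(h(\Theta_t)-h(\Theta_{t-1}))$, with $DH_0=0$.

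Given the past, the columns of $w_t$ are independent and have mean zero. Hence the vectors $w_t^{(k)}$, over all $t$ and $k$, are pairwise orthogonal in mean square. Since $N_t=\sum_{s\le t}(1-a)^{t-s}w_s$ and $DN_t=w_t-aN_{t-1}$,

$$
\|N\|^2\le\frac{\|w\|^2}{a},\qquad \|\bar N\|^2\le\frac{\|w\|^2}{aK},\qquad \|DN\|^2\le(1+a)\|w\|^2. \tag{8}
$$

Because $(1+a)(1-a)^2\le1$, (7) and (8) give the first claim:

$$
\|DM^i\|\le\|DH\|+\sqrt2\,\nu_i+\|\rho\|\le\sqrt2\,\big(\nu_i+L_i\|D\Theta\|\big).
$$

For the second claim, (7), (8) and the Lipschitz continuity of $h$ give

$$
\|\bar N\|\le n_i+\chi\frac{L_i\|D\Theta\|}{\sqrt{aK}},\qquad \big\|\overline{h(\Theta)}-h(\bar\theta)\big\|\le L_i\|\hat\Theta\|.
$$

For VRDBO, add these and use $1/\sqrt{aK}=\omega_i/\eta$. For MDBO, the difference $\psi_t=\bar H_t-h(\bar\theta_t)$ satisfies $\psi_0=0$ and

$$
\psi_t=(1-a)\psi_{t-1}+a\big(\overline{h(\Theta_t)}-h(\bar\theta_t)\big)-(1-a)\big(h(\bar\theta_t)-h(\bar\theta_{t-1})\big).
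$$

Lemma 1 gives $\|\psi\|\le L_i\|\hat\Theta\|+L_i\|D\bar\theta\|/a=p_i$, and $e_i\le\|\bar N\|+\|\psi\|$. ∎

#### A.2.3 Characterization of Consensus Errors

Put $m=\|\Gamma\bar M\|$ and $\nu^2=\nu_1^2+\nu_2^2$.

**Lemma 4.** The averaged iterates satisfy $\bar\theta_{t+1}=\bar\theta_t-\eta\Gamma\bar M_t$. Under (C3),

$$
2\sqrt{p_1^2+p_2^2}\le\nu+(L+2\Omega)m.
$$

*Proof.* Averaging (3) gives $\bar Z_t=\bar M_t$ and the stated update. In particular, $\|D\bar\theta\|\le\eta m$. Centering (3) gives

$$
\hat Z_t=\hat Z_{t-1}W+D\hat M_t,\qquad \hat\Theta_{t+1}=\hat\Theta_t\big((1-\eta)I+\eta W\big)-\eta\Gamma\hat Z_t,
$$

with $\hat Z_{-1}=0$ and $\hat\Theta_0=0$. In Frobenius norm, these recursions contract by the factors $\lambda$ and $1-\eta(1-\lambda)$. Set

$$
c=\frac{\max\{\gamma_1,\gamma_2\}}{(1-\lambda)^2}\,\|DM\|.
$$

Two applications of Lemma 1 give $\|\Gamma\hat Z\|\le(1-\lambda)c$ and $\|\hat\Theta\|\le c$. Since $D\Theta_{t+1}=-\eta\big(\hat\Theta_t(I-W)+\Gamma\hat Z_t+\Gamma\bar M_t\mathbf 1^\top\big)$, it follows that

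$$
\|D\Theta\|\le\eta\big((1+\lambda)c+(1-\lambda)c+m\big)=\eta(m+2c).
$$

Let $P=L+2\chi\Omega$. By (C3), Lemma 3 and $\eta\le1$,

$$
Pc\le\tfrac16\|DM\|\le\tfrac{\sqrt2}{6}\big(\nu+L(m+2c)\big)\le\tfrac14(\nu+Lm)+\tfrac12Pc.
$$

Thus $Pc\le\frac12(\nu+Lm)$. The claim follows because $\sqrt{p_1^2+p_2^2}\le Lc+\Omega(m+2\chi c)=Pc+\Omega m$. ∎

#### A.2.4 Proof of Theorem 1

Let $u=\|\bar M^1\|$ and $d_t=L_F|\bar y_t-y^*(\bar x_t)|$, so that $\mathcal E_T=\|\nabla F(\bar x)\|^2+\|d\|^2$.

**Lower level.** Put $\tau=\eta\beta_2\mu=\eta\gamma_2L_F$. By (C3), $\eta\beta_2L_{g_y}=\eta\gamma_2L_2\le1$. So the map $y\mapsto y-\eta\beta_2\nabla_yg(x,y)$ is a $(1-\tau)$-contraction with fixed point $y^*(x)$. In one iteration this fixed point moves by at most $L_y\eta\gamma_1|\bar M_t^1|$. Hence (C1) gives

$$
d_{t+1}\le(1-\tau)d_t+\tau\Big(|\bar M_t^2-h_2(\bar\theta_t)|+\tfrac1{15}|\bar M_t^1|\Big).
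$$

By Lemma 1, $\|d\|\le r$, where $r^2=A_y+(e_2+u/15)^2$. Now use $e_2\le p_2+n_2$ and Cauchy–Schwarz with $\frac16+\frac1{36}+\frac1{36}=\frac29$:

$$
\tfrac92r^2\le\tfrac92A_y+6p_2^2+36n_2^2+\tfrac4{25}u^2. \tag{9}
$$

**Upper level.** By (C1) and (C3), $\eta\gamma_1L_F(1+L_y)\le L(\gamma_1+\gamma_2)\le\frac12$. The smoothness of $F$ therefore gives

$$
F(\bar x_{t+1})\le F(\bar x_t)-\frac{\eta\gamma_1}{2}\Big(|\nabla F(\bar x_t)|^2+\tfrac12|\bar M_t^1|^2-|\bar M_t^1-\nabla F(\bar x_t)|^2\Big).
$$

By (6) and Lemma 3,

$$
\|\bar M^1-\nabla F(\bar x)\|^2\le(r+b+n_1+p_1)^2\le2r^2+6(b^2+n_1^2+p_1^2).
$$

Summing the descent inequality and adding $\|d\|^2\le r^2$, we obtain

$$
\mathcal E_T+\tfrac12u^2\le A_x+3r^2+6(b^2+n_1^2+p_1^2). \tag{10}
$$

**Speed.** Since $h_2(x,y^*(x))=0$, we have $|h_2(\bar\theta_t)|\le\kappa d_t$. Thus $\|\bar M^2\|\le\kappa\|d\|+e_2\le2\kappa r$, and $m^2\le\gamma_1^2u^2+4\kappa^2\gamma_2^2r^2$. Lemma 4 and (C2) give

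$$
6(p_1^2+p_2^2)\le3\nu^2+3(L+2\Omega)^2m^2\le3\nu^2+\tfrac13u^2+\tfrac43r^2. \tag{11}
$$

Add (9), (10) and (11). The terms in $p_1$ and $p_2$ cancel. The terms in $r$ and $u$ can be dropped, because $3+\frac43\le\frac92$ and $\frac4{25}+\frac13\le\frac12$. This leaves

$$
\mathcal E_T\le A_x+\tfrac92A_y+6b^2+6n_1^2+36n_2^2+3\nu^2,
$$

which implies (5). ∎

### A.3 Proof of the Corollaries

**Corollary 1.** Take $L_1$ from Lemma 2. Then $L_1\le L_F\le L_2$, and Cauchy–Schwarz gives $L_1^2\le\frac74L_{\tilde F}^2$. Hence

$$
\Lambda\ge125L^2+10\Omega^2,\qquad \Lambda'\ge100L^2+9\Omega^2.
$$

The first bound gives $L\max\{\gamma_1,\gamma_2\}\le(1-\lambda)^2/\sqrt{40}$, which implies (C3). Since $(L+2\Omega)^2\le5(L^2+\Omega^2)\le\Lambda/2$, it also gives $3(L+2\Omega)\gamma_1\le1$. The rest of (C2) follows from $54L\Omega\le81L^2+9\Omega^2$:

$$
3(L+2\Omega)\kappa\gamma_2\le\frac{27L^2+54L\Omega}{200L^2+18\Omega^2}\le1.
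$$

As $K\ge1$ and $a_i\le1$, the last two terms of (5) are at most

$$
9\sigma_1^2\Big(a_1+\frac1{a_1T}\Big)+39\sigma_2^2\Big(a_2+\frac1{a_2T}\Big).\qquad∎
$$

**Corollary 2.** Take $L_1=L_{\tilde F}$. Then $\Lambda\ge54(L^2+\Omega^2)$ and $\Lambda'\ge6(L^2+\Omega^2)$. Therefore

$$
(L+2\Omega)\max\{\gamma_1,\gamma_2\}\le\sqrt{5/216}\,(1-\lambda)^2\le\tfrac16(1-\lambda)^2.
$$

This gives (C3) and the part of (C2) concerning $\gamma_1$. The other part follows from $18L\Omega\le6L^2+\frac{27}2\Omega^2$:

$$
3(L+2\Omega)\kappa\gamma_2\le\frac{9L^2+18L\Omega}{16(L^2+\Omega^2)}\le1.
$$

Finally,

$$
\frac{\nu_i^2}{a_iK}=\frac{\sigma_i^2}{K}\Big(a_i+\frac1{a_iBT}\Big),\qquad \nu_i^2\le\sigma_i^2\Big(\alpha_i^2\eta^2+\frac1{\eta BT}\Big),
$$

so (5) implies the stated bound term by term. ∎

**Corollary 3.** In the first and third rows, $\Omega=L$. In the second, $\Omega=L/(1-\lambda)^2$ and $\chi=0$. In each case (C1)–(C3) hold by substitution, and $\eta,a_i\le1$. Each of

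$$
A_x,\quad A_y,\quad b^2,\quad \frac{a_i}{K},\quad \frac1{a_iKBT},\quad a_i^2,\quad \frac1{BT}
$$

is $O(\epsilon)$, so (5) gives the result. ∎
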